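# Optimal Constants for $p$-Norm Adaptive Filtering and a Phase Transition at $p=4+2\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kivinen, Warmuth, and Hassibi showed that the *a priori* error energy of the $p$-norm LMS algorithm exceeds the noise energy by at most $(p-1)X_p^2\|u\|_q^2$. We give explicit filters that reduce the factor $p-1$ for every $p>2$ and every dimension $n$, under the same assumptions. We show that the best factor attainable by any deterministic filter is $(1+o(1))(p-1)(1-n^{-2/p})$ as $n\to\infty$, uniformly in $p$. For fixed $p$, the possible saving has a phase transition. If $p\ge4+2\sqrt2$, it is a power of $n$ whose exponent we find exactly. If $2<p<4+2\sqrt2$, it is positive but smaller than every power of $n$.

**Index Terms**—Adaptive filtering, $H^\infty$ optimality, least mean squares, martingale inequalities, online learning.

## I. Introduction

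Consider the linear model
$$y_t=u\cdot x_t+v_t, \tag{1}$$
in which the target $u\in\mathbf R^n$ and the noise $v_t$ are arbitrary and hidden. An *a priori* filter is a deterministic rule that estimates $u\cdot x_t$ by a number $\hat y_t$, computed from $x_t$ and the earlier examples. Let $2\le p<\infty$ and $1/p+1/q=1$, and suppose that a bound $\|x_t\|_p\le X_p$ is known. We study guarantees of the form
$$\sum_{t=1}^T(u\cdot x_t-\hat y_t)^2\le\sum_{t=1}^T(u\cdot x_t-y_t)^2+C\,X_p^2\|u\|_q^2, \tag{2}$$
required for all $T$, all such data, and all $u$. Let $C(p,n)$ be the infimum of the constants $C$ that some filter attains.

Hassibi, Sayed, and Kailath [2] proved that LMS is optimal for $p=2$, with $C(2,n)=1$. The main result of Kivinen, Warmuth, and Hassibi [1, Theorem 2] is that the $p$-norm algorithm of [3], [4] attains $C=p-1$. Running it with a smaller exponent and comparing norms gives
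$$C(p,n)\le\min_{2\le r\le p}(r-1)n^{2/r-2/p}. \tag{3}$$
This is the best earlier bound that we know for finite $p$. The same constant appears in the refinement of Nemirovski's inequality by Dümbgen *et al.* [6, Theorem 2.2]; see also [7]. It equals $p-1$ when $n\ge8$ and $p\le2\ln n-2$.

Azizan and Hassibi [5] extended [1] to general mirror descent. They proved minimax optimality for a ratio that contains the chosen potential and step size, which leaves $C(p,n)$ undetermined. The exponentiated gradient bound of [1, Appendix II] needs an advance bound on $\|u\|_1$ and charges that bound to every target, so it is not of the form (2). General results relate optimal potentials to martingale inequalities [8]–[10], but they do not evaluate the constant.

To state our results, put $p_*=4+2\sqrt2\approx6.83$ and, for $p\ge p_*$,
$$\kappa(p)=\frac{p-\sqrt{p^2-8p+8}}{p+\sqrt{p^2-8p+8}}.$$
We prove the following as $n\to\infty$. Here $c_p$ denotes a positive constant depending only on $p$.

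1) Uniformly in $2\le p<\infty$,
$$C(p,n)=(1+o(1))\,(p-1)(1-n^{-2/p}). \tag{4}$$

2) For fixed $p\ge p_*$,
$$c_p\,n^{-\kappa(p)}\le p-1-C(p,n)\le n^{-\kappa(p)+o(1)}. \tag{5}$$

3) For fixed $2<p<p_*$,
$$c_p4^{-n}\le p-1-C(p,n)\le\exp(-n^{c_p}). \tag{6}$$

The left inequalities in (5) and (6) hold for every $n$. For the choice $p=2\ln n$, which [1] uses for sparse targets, (4) improves the bound by the factor $1-1/e$ and shows that no smaller factor is possible.

Section II reviews the potential argument. Section III derives the new filters, and Section IV proves their bounds. Section V gives the lower bound in (4), and Section VI completes (5) and (6). Section VII discusses what remains open. Throughout, $\|\cdot\|$ without a subscript is the $p$-norm, and $L=\ln n$.

## II. The $p$-Norm Bound

We first recover the bound of [1], in a standard dual form that allows other potentials. With $e_t=y_t-\hat y_t$, expanding the squares gives
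$$\sum_t(u\cdot x_t-\hat y_t)^2-\sum_t(u\cdot x_t-y_t)^2=2u\cdot\sum_te_tx_t-\sum_t(2e_t\hat y_t+e_t^2). \tag{7}$$

**Lemma 1:** Let $\Phi:\mathbf R^n\to\mathbf R$ be homogeneous of degree two and $C^2$ away from the origin. Suppose that $\gamma,S>0$ satisfy
$$\Phi(\theta)\ge\gamma\|\theta\|^2,\qquad \tfrac12h^{\mathrm T}\nabla^2\Phi(\theta)h\le S\|h\|^2$$
for all $\theta\ne0$ and all $h$. Let $\eta=1/(SX_p^2)$ and $\theta_0=w_0=0$. Then the filter
$$\hat y_t=w_{t-1}\cdot x_t,\qquad\theta_t=\theta_{t-1}+\eta e_tx_t,\qquad w_t=\tfrac12\nabla\Phi(\theta_t) \tag{8}$$
satisfies (2) with $C=S/\gamma$.

*Proof:* By homogeneity, $\Phi$ is $C^1$ everywhere and $\nabla\Phi(0)=0$. Taylor's formula gives
$$\Phi(\theta_t)-\Phi(\theta_{t-1})\le\eta(2e_t\hat y_t+e_t^2).$$
Hence (7) is at most $(2u\cdot\theta_T-\gamma\|\theta_T\|^2)/\eta\le\|u\|_q^2/(\gamma\eta)$. ∎

Take $\Phi(\theta)=\|\theta\|^2$. At a unit vector with no zero coordinate, write $\pi_i=|\theta_i|^p$ and $g_i=h_i/\theta_i$, and let $E_\pi$ denote the average with weights $\pi$. Then $\|h\|^p=E_\pi|g|^p$ and
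$$\tfrac12h^{\mathrm T}\nabla^2\Phi(\theta)h=(p-1)E_\pi g^2-(p-2)(E_\pi g)^2\le(p-1)\|h\|^2. \tag{9}$$
Lemma 1 now gives $C=p-1$. Equality holds in (9) when $|g_i|=1$ for all $i$ and $E_\pi g=0$; compare [6, Remark 2.5]. These *balanced* directions will drive the lower bounds.

## III. Derivation of Algorithms

Let $p>2$. For an even $C^2$ function $\psi$ with $\psi(0)=0$, write
$$\omega(z)=\frac{z\psi'(z)-2\psi(z)}{p-2}.$$
We call $\psi$ a *profile with defect $B\ge0$* if the following conditions hold for $z>0$:

- $\psi''$ is nonnegative, strictly increasing, and unbounded;
- $\psi(z)/z^p$ is nonincreasing;
- we have
$$\left(\frac{\psi''(z)}{p(p-1)}\right)^{p/(p-2)}\le\omega(z)+B. \tag{10}$$

Given a profile and a parameter $K>0$, define
$$\Phi(\theta)=\inf_{s>0}G(\theta,s),\qquad G(\theta,s)=\frac{s^2}{p}\Big((p-2)K+2\sum_i\psi(\theta_i/s)\Big). \tag{11}$$
This is a quadratic analogue of Amemiya's formula for an Orlicz norm. Differentiation gives
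$$\partial_sG=\frac{2(p-2)s}{p}\Big(K-\sum_i\omega(\theta_i/s)\Big).$$
We have $\omega(0)=0$ and $(p-2)\omega'=z\psi''-\psi'>0$ for $z>0$, and $\omega$ is unbounded by (10). For $\theta\ne0$, the minimizer $s$ is therefore the unique solution of
$$\sum_i\omega(\theta_i/s)=K. \tag{12}$$
It is a $C^1$ function of $\theta$ by the implicit function theorem. The weights in (8) are
$$w_i=\frac sp\,\psi'(\theta_i/s), \tag{13}$$
so $\Phi$ is $C^2$ away from the origin.

We call (8), (12), (13) the *profile filter*. It stores one vector and solves one monotone scalar equation per trial, at cost $O(n)$ per evaluation. An implicitly defined scale of this kind also appears in NormalHedge [11].

*Example 1:* The profile $\psi(z)=|z|^p$ has defect zero. With $K=1$, we get $s=\|\theta\|$ and recover the algorithm of [1].

*Example 2:* Suppose that $\psi(z)=z^p+\sum_jb_jz^{p-a_j}$ for $z>0$, where the sum is finite and $a=\min_ja_j>0$. Expanding at infinity gives
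$$z^{-p}\left[\omega(z)-\left(\frac{\psi''(z)}{p(p-1)}\right)^{\frac p{p-2}}\right]=\sum_j\frac{b_jQ(a_j)\,z^{-a_j}}{(p-1)(p-2)}+O(z^{-2a}), \tag{14}$$
where $Q(x)=x(p-x)-2(p-1)$. A positive leading correction is thus compatible with (10) only if $Q(a)\ge0$. For $p>2$, such an $a$ exists exactly when $p\ge p_*$.

## IV. Bounds in Terms of the Dimension

**Theorem 1:** Let $\psi$ be a profile with defect $B$, and put
$$S=(p-1)(K+nB)^{1-2/p},\qquad R(z)=\frac{pz^2}{(p-2)K+2\psi(z)}.$$
The profile filter with $\eta=1/(SX_p^2)$ satisfies (2) with $C=S\sup_{z>0}R(z)$.

*Proof:* Fix $\theta\ne0$, let $s$ solve (12), and put $z_i=\theta_i/s$. The function $G(\cdot,s)$ lies above $\Phi$ and touches it at $\theta$. Hence, by Hölder's inequality, (10), and (12),
$$\tfrac12h^{\mathrm T}\nabla^2\Phi(\theta)h\le\frac1p\sum_i\psi''(z_i)h_i^2\le(p-1)\Big(\sum_i(\omega(z_i)+B)\Big)^{1-2/p}\|h\|^2=S\|h\|^2.$$
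Let $r=\|\theta\|/s$. Since $|z_i|\le r$, we have $\psi(z_i)\ge|z_i|^p\psi(r)/r^p$. Summing gives $\sum_i\psi(z_i)\ge\psi(r)$, so $\Phi(\theta)\ge\|\theta\|^2/R(r)$. Now apply Lemma 1. ∎

For fixed $p$, we choose the slowest decaying correction that (14) permits.

**Theorem 2:** For $p\ge p_*$ and every $n$, there is a profile filter satisfying (2) with $C\le p-1-c_pn^{-\kappa(p)}$.

*Proof:* Let $a$ be the smaller root of $Q$. Since $Q(2)=-2$, we have $2<a\le p/2$. Also, $\kappa(p)=a/(p-a)$.

If $p>p_*$, choose $a'$ with $a<a'<\min(2a,p-a)$ and set
$$\psi(z)=|z|^p+|z|^{p-a}+|z|^{p-a'}.$$
All three exponents exceed two, so the first two profile conditions hold. Since $Q(a)=0<Q(a')$, expression (14) is positive for large $z$. Thus (10) holds with some $B=B(p)$.

If $p=p_*$, then $a=p/2$, and we set
$$\psi(z)=|z|^p+|z|^{p/2}-\tfrac14|z|^3+|z|^{5/2}.$$
The inequality $z^3\le\max(z^{p/2},z^{5/2})$ shows that $\psi'''>0$ and $(\psi/z^p)'<0$ for $z>0$. Since $Q(p-3)<0$, the leading nonzero term of (14) is again positive, and (10) holds with some $B$.

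In both cases $\phi(z)=\psi(z)/z^p$ decreases to one, and $\phi(z)\ge1+z^{-a}/2$ for large $z$. Substituting $z=K^{1/p}r$ gives
$$K^{1-2/p}R(z)=\frac{pr^2}{p-2+2\phi(z)r^p}.$$
For $r\le2$, the arithmetic–geometric mean inequality bounds this by $\phi(2K^{1/p})^{-2/p}$. For $r\ge2$, it is at most $4p/(p-2+2^{p+1})<1$. So there are $c,K_0>0$, depending only on $p$, such that for $K\ge K_0$ Theorem 1 yields
$$C\le(p-1)(1+nB/K)(1-cK^{-a/p}).$$
Take $K=K_1n^{p/(p-a)}$, where $K_1\ge K_0$ and $B/K_1\le\frac c2K_1^{-a/p}$. Then $C\le(p-1)(1-\frac c2K_1^{-a/p}n^{-\kappa(p)})$. ∎

For instance, when $p=7$, the profile $|z|^7+z^4+|z|^{7/2}$ saves an amount of order $n^{-3/4}$. When $p$ is at least of order $\ln n$, the saving becomes a constant fraction of the bound.

**Theorem 3:** There are explicit filters satisfying (2) with $C\le(1+o(1))(p-1)(1-n^{-2/p})$ as $n\to\infty$, uniformly in $2\le p<\infty$.

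*Proof:* For $p\le\sqrt L$, the bound $p-1$ suffices. Suppose next that $\sqrt L\le p\le L^2$ and that $n$ is large. Set
$$\epsilon=L^{-1/3},\quad a=\frac2{1-\epsilon}\le3,\quad\psi(z)=(1+|z|^a)^{p/a}-1,\quad B=e^{8/\epsilon},\quad K=nBL.$$
For $z>0$, write $F=\psi(z)+1$ and $x=z^a/(1+z^a)$. Then
$$\frac{\psi''(z)}{p(p-1)}=F^{1-2/p}x^\epsilon\Big(x+\frac{(a-1)(1-x)}{p-1}\Big),\qquad\omega(z)\ge F\Big(x-\frac{2(1-x)}{p-2}\Big).$$
The first formula shows that $\psi''$ is increasing and unbounded. With $y=z^{-a}$, we have $\psi/z^p=(1+y)^{p/a}-y^{p/a}$, which decreases in $z$.

The factor multiplying $F^{1-2/p}$ is at most one, and $x^\epsilon\le1-\epsilon(1-x)$. Therefore
$$\left(\frac{\psi''}{p(p-1)}\right)^{\frac p{p-2}}-\omega\le F(1-x)\Big(\frac4{p-2}-\epsilon x\Big).$$
The right side is positive only if $x<4/(\epsilon(p-2))\le1/2$. In that case it is at most $F=(1-x)^{-p/a}\le e^{px}\le B$. Thus $\psi$ is a profile with defect $B$.

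To estimate $R$, note that $z^2=F^{2/p}x^{1-\epsilon}$ and that the denominator of $R$ is at least $(p-2)(K-1)+2F$. Put $d=1-n^{-2/p}$, so that $d\ge1/L$.

If $F\le KL^6=n^{1+o(1)}$, then $x=1-F^{-a/p}\le(1+o(1))d$. The arithmetic–geometric mean inequality and $d^{-\epsilon}\le L^\epsilon\to1$ give
$$R(z)\le(K-1)^{2/p-1}x^{1-\epsilon}\le(1+o(1))K^{2/p-1}d.$$
If $F>KL^6$, then
$$R(z)\le\tfrac p2F^{2/p-1}\le K^{2/p-1}/L\le K^{2/p-1}d.$$
Since $nB/K\to0$, Theorem 1 gives the claim in this range.

Finally, for $p>L^2$, use the filter for $p_0=L^2$. We have $\|x_t\|_{p_0}\le e^{1/L}X_p$ and $\|u\|_{q_0}\le\|u\|_q$, where $q_0$ is dual to $p_0$. The claim follows because $(p-1)(1-n^{-2/p})=(2+o(1))L$ uniformly for $p\ge L^2$. ∎

Below $p_*$, a different potential still gives a strict improvement. That potential is not efficient to evaluate, and we defer it to the Appendix.

**Theorem 4:** For every $p>2$ and every $n$, we have $C(p,n)\le p-1-c_p4^{-n}$.

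## V. Lower Bounds

The next lemma is a converse to Lemma 1. Its construction is that of Pisier [8]; see also [10].

**Lemma 2:** Let $C=C(p,n)$. There is a convex function $\Psi$, homogeneous of degree two, such that $\|\theta\|^2\le\Psi(\theta)\le C\|\theta\|^2$ and
$$\tfrac12\big(\Psi(\theta+h)+\Psi(\theta-h)\big)\le\Psi(\theta)+C\|h\|^2. \tag{15}$$

*Proof:* Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and let $h_t=h_t(\xi_1,\dots,\xi_{t-1})$ be a finite sequence of vectors. Take a filter with constant $C'>C$ for $X_p=1$. Give it the input $x_t=h_t/\|h_t\|$, or zero if $h_t=0$, and the output $y_t=\hat y_t+\xi_t\|h_t\|$. Using (7) and optimizing over $u$ in (2), we obtain
$$\Big\|\sum_t\xi_th_t\Big\|^2\le C'\sum_t(2e_t\hat y_t+e_t^2).$$
Taking expectations and letting $C'\downarrow C$ gives $E\|\sum_t\xi_th_t\|^2\le C\,E\sum_t\|h_t\|^2$. Define
$$\Psi(\theta)=\sup E\Big[\Big\|\theta+\sum_t\xi_th_t\Big\|^2-C\sum_t\|h_t\|^2\Big],$$
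where the supremum is over all such finite sequences. This function is convex, even, homogeneous, and at least $\|\theta\|^2$, and $\Psi(0)=0$. Starting with the step $h$ and continuing with arbitrary sequences from $\theta\pm h$ proves (15). Setting $\theta=0$ in (15) gives the upper bound on $\Psi$. ∎

In the rest of this section and in the next, $t$ denotes continuous time and $T$ a duration.

**Theorem 5:** As $n\to\infty$, uniformly in $2\le p<\infty$,
$$C(p,n)\ge(1-o(1))(p-1)(1-n^{-2/p}).$$

*Proof:* Put $\lambda=(p-1)/p^2$ and $T=2L-4L^{2/3}$. Start from $\theta=\mathbf 1$. In each of $T/s^2$ steps, multiply every coordinate independently by $1\pm s/p$. Each increment is conditionally symmetric and has norm $s\|\theta\|/p$.

Apply (15) to the process $\theta-\mathbf 1$. Bound the costs using $E\|\theta\|^2\le(nE\theta_1^p)^{2/p}$ and $E(1\pm s/p)^p=1+p\lambda s^2/2+O(s^4)$. Letting $s\to0$ with $n$ and $p$ fixed, the central limit theorem and Fatou's lemma give
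$$E\|\theta-\mathbf 1\|^2\le\frac{C(p,n)}{p-1}\,n^{2/p}(e^{\lambda T}-1), \tag{16}$$
where now $\theta_i=\exp(W_i/p-T/(2p^2))$ with independent $W_i\sim N(0,T)$.

Let $Y_i=e^{W_i-T/2}\mathbf 1\{|W_i-T|\le T^{2/3}\}$. These variables do not depend on $p$. They satisfy $EY_i\to1$ and $0\le Y_i\le e^{T/2+T^{2/3}}=o(n)$. By Chebyshev's inequality, their average $\bar Y$ tends to one in probability.

When $Y_i>0$, we have $\theta_i^p=e^{p\lambda T/2}Y_i$ and $\theta_i\ge e^{b\lambda T}$, where $b=1-2T^{-1/3}$. Thus
$$\|\theta-\mathbf 1\|^2\ge(1-e^{-b\lambda T})^2\,n^{2/p}e^{\lambda T}\min(1,\bar Y).$$
We use the inequality $1-e^{-bx}\ge b(1-e^{-x})$, valid for $0\le b\le1$ and $x\ge0$. With (16), it gives
$$C(p,n)\ge(1-o(1))(p-1)(1-e^{-\lambda T}).$$
If $p\le\sqrt L$, then $\lambda T\to\infty$. Otherwise $\lambda T=(1-o(1))2L/p$, and the same inequality finishes the proof. ∎

Theorems 3 and 5 prove (4).

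## VI. The Critical Exponent

We now show that no filter improves the exponent in Theorem 2, and that no filter has a polynomial saving below $p_*$.

**Theorem 6:** Fix $p>2$ and let $n\to\infty$. If $p\ge p_*$, then $p-1-C(p,n)\le n^{-\kappa(p)+o(1)}$. If $p<p_*$, then $p-1-C(p,n)\le\exp(-n^{c_p})$.

The idea is to move in nearly balanced directions for as long as possible. Such motion tends to concentrate the weights $|\theta_i|^p$, which eventually makes balancing impossible. We therefore keep groups of coordinates in reserve by moving them in unison. The cost of doing so is computed by exponential tilting, as in spine arguments for branching Brownian motion.

Write $\delta=1-C(p,n)/(p-1)$ and $\lambda=(p-1)/p^2$. Note that $p<p_*$ if and only if $\lambda>1/8$. Fix $0<\beta<1/2$ and $0<\epsilon\le1/10$, and set
$$\ell=\frac{(1/2+\beta)^2/2-\lambda}{\beta}=\frac12+\frac\beta2+\frac{1/8-\lambda}\beta,\qquad\tau=\frac{\epsilon^2}{10^4},\qquad J=\lceil n^\epsilon\rceil. \tag{17}$$
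Let $k$ be the largest power of two not exceeding $n^{\beta\tau}$, and let $T=(\ln k)/\beta\le\tau L$. Below, $n$ is large, and $c$ denotes positive constants depending only on $p,\beta,\epsilon$. We may assume that
$$\delta\ge\exp(-n^{\epsilon/2}), \tag{18}$$
since otherwise both claims hold.

### A. Balanced Steps

A *state* is a probability vector $\pi\in\mathbf R^n$. The *mass* $M_{\mathcal A}$ of a set $\mathcal A$ of coordinates is its total weight under $\pi$. Products and powers of vectors are taken coordinatewise. For $z$ vanishing on the support of $\pi$, define
$$V(\pi,z)=\Psi(\pi^{1/p}+z)-(1-\delta),\qquad V(\pi)=V(\pi,0).$$
Lemma 2 gives $V(\pi,z)\ge\delta$ and $V(\pi)\le p$. To bound $\delta$, it therefore suffices to find a state with small $V$.

**Lemma 3:** Let $g\in[-1,1]^n$ satisfy $\sum_i\pi_ig_i=0$, and let $\nu$ be the mass of $\{i:|g_i|<1\}$. Let $z$ and $v$ vanish on the support of $\pi$ and have norm at most one. For $0<s\le1/2$, put $\pi^\pm=\pi(1\pm sg)$ and $z^\pm=e^{-\lambda s^2/2}(z\pm sv/p)$. Then
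$$\tfrac12e^{\lambda s^2}\sum_\pm V(\pi^\pm,z^\pm)\le V(\pi,z)+s^2\big(\|v\|^p+c\nu^{1/p}+cs\big).$$

*Proof:* We have
$$e^{\lambda s^2/2}(1\pm sg_i)^{1/p}=1\pm sg_i/p+\tfrac12\lambda s^2(1-g_i^2)+O(s^3).$$
Put $h=(s/p)(g\pi^{1/p}+v)$. Then $e^{\lambda s^2/2}((\pi^\pm)^{1/p}+z^\pm)$ is within $c(s^2\nu^{1/p}+s^3)$ of $\pi^{1/p}+z\pm h$.

Since $\Psi$ is convex and $0\le\Psi\le p\|\cdot\|^2$, it is $4pr$-Lipschitz on the ball of radius $r$. Also,
$$C(p,n)\|h\|^2\le(1-\delta)\lambda s^2(1+\|v\|^p).$$
Apply (15) and homogeneity, and subtract $(1-\delta)e^{\lambda s^2}\ge(1-\delta)(1+\lambda s^2)$. ∎

An *array with $m$ rows* is a set of $mJ$ coordinates arranged in $J$ columns of length $m$. It has *distortion at most $D$* if, for some $b>0$ and all $j$, every weight in column $j$ is within a factor $D$ of $b2^{-j}$. It is *regular* if this holds with $D=1$.

**Lemma 4:** Let $\mathcal A$ be an array with $m\ge n^\epsilon$ rows and distortion at most $D=n^{\epsilon/3}$. For every $|y|\le M_{\mathcal A}$, there is $g\in[-1,1]^{\mathcal A}$ such that $\sum_{\mathcal A}\pi_ig_i=y$ and $|g_i|=1$ outside a set of mass at most $n2^{-J}$.

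*Proof:* Go through the first $J-1$ columns in order. Give each coordinate the sign of the current residual, which is initially $y$, and subtract $\pi_ig_i$ from the residual. Use either sign if the residual is zero. Since $m\ge2D^2$, each weight is at most the mass of the next column. So the modulus of the residual never exceeds the unprocessed mass. Finish with one common value in $[-1,1]$ on the last column, whose mass is at most $2D^22^{-J}$. ∎

A *stage* of duration $T'\in\{1,T\}$ consists of $T'/s^2$ steps $\pi\mapsto\pi(1+sg)$, defined as follows.

- The support is partitioned into *rigid blocks* and one or two *active arrays*. Each active array has at least $n^\epsilon$ rows and initial distortion at most $n^{\epsilon/4}$.
- At each step we independently draw a vector of signs from a fixed law that is invariant under negation. On each rigid block, $g$ is constant and equals one of these signs.
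- On each active array we prescribe the value of $\sum\pi_ig_i$, so that the total over all coordinates is zero. We realize it by Lemma 4, choosing $g$ to be an odd function of the sign vector.

A step is *feasible* if the modulus of each prescribed value is at most the mass of its array. With one active array, the value is forced, and the step is feasible whenever the total rigid mass is at most $1/2$.

Weight ratios inside a rigid block never change. In every stage below, the masses of the blocks and active arrays obey a recursion driven by the signs alone. We let $s\to0$ with $n$ fixed. By Donsker's theorem, the mass of a rigid block then converges in law to $M(0)e^{W(t)-t/2}$, where the Brownian motions $W$ have the correlations of the corresponding signs.

**Lemma 5:** Let $\mathcal E$ be an open set of mass paths along which all steps are feasible, and let its limiting probability be $P\ge1/n$. For small $s$, some outcome of the stage has its mass path in $\mathcal E$, increases the distortion of each active array by a factor of at most $n^{\epsilon/12}$, and ends in a state $\pi'$ with
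$$V(\pi)\ge\tfrac14Pe^{\lambda T'}V(\pi').$$

*Proof:* Stop if a step is infeasible or if some $\ln\pi_i$ has changed by more than $\epsilon L/12$. This change differs by at most $T'\le\tau L$ from a martingale with increments bounded by $s$. By Azuma's inequality, the second kind of stop has probability at most
$$2n\exp\big(-(\epsilon L/13)^2/(2\tau L)\big)\le n^{-2}.$$
So for small $s$, with probability at least $P/2$, the path lies in $\mathcal E$ and no stop occurs.

Sum Lemma 3 with $z=v=0$ up to the stopping time. The expectation of the stopped value of $e^{\lambda t}V$ is at most
$$V(\pi)+cT'e^{\lambda T'}\big((2n2^{-J})^{1/p}+s\big).$$
By (18), this is at most $V(\pi)+\delta\le2V(\pi)$ for small $s$. Since $V\ge0$, a successful outcome with the smallest $V$ has the required property. ∎

### B. Four Operations

We use two kinds of state. Each contains an array $\mathcal A$ with at least $n^\epsilon$ rows, called the *balancer*.

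- In a *standard* state, the balancer has distortion at most $n^{\epsilon/6}$. The rest of the support consists of a regular array with mass in $[0.018,0.022]$ (the *reserve*), a set of mass at most $0.04$ (the *waste*), and possibly a further regular array of mass $o(1)$ (the *seed*).
- In a *ready* state, the balancer has distortion at most $n^{\epsilon/4}$. There are two regular arrays $\mathcal A'$ and $\mathcal R'$ with masses in $(0.019,0.021)$, and $\mathcal A'$ has at least $n^\epsilon$ rows. The remaining mass, made up of waste and possibly a seed, is below $0.001$.

Each operation takes a state $\pi$ to a state $\pi'$ by one stage.

*1) Handover:* From a ready state we reach a standard state with balancer $\mathcal A'$, reserve $\mathcal R'$, and
$$V(\pi)\ge cV(\pi'). \tag{19}$$

Make $\mathcal A$ and $\mathcal A'$ active. Let everything else form one rigid block, with mass $M$ and sign $\xi$. With an independent sign $\xi'$, prescribe the value $-M\xi/2-0.001\xi'$ on $\mathcal A$ and the value $-M\xi/2+0.001\xi'$ on $\mathcal A'$. Let $W'$ be the Brownian limit of $\sum s\xi'$, and take the event
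$$|M(t)/M(0)-1|<0.01,\qquad|0.001W'(t)-0.93t|<0.001\qquad(0\le t\le1).$$
Its probability is a positive absolute constant.

Initially $0.957<M_{\mathcal A}<0.962$. On this event, both active masses stay above $0.017$ and both prescribed values have modulus below $0.013$, so all steps are feasible. At the end $M_{\mathcal A}<0.034$, and we add $\mathcal A$ to the waste. Lemma 5 gives (19).

The new reserve has mass in $(0.0188,0.0213)$, the waste has mass below $0.036$, and the new balancer has distortion at most $n^{\epsilon/12}$. The mass of a seed changes by at most $1\%$.

*2) Lifting:* Suppose that the balancer has distortion at most $n^{\epsilon/6}$. Suppose that the other coordinates form a regular array $\mathcal S$ with $kM_{\mathcal S}\le0.03$, possibly a regular array $\mathcal R$ with $M_{\mathcal R}\le0.03$, and waste of mass at most $0.08$. Let $f_1,f_2\in[1/4,4]$. We can multiply $M_{\mathcal S}$ by $kf_1$ and $M_{\mathcal R}$ by $f_2$, each within a factor $e^{0.01}$, and bring the waste below $0.0005$, with
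$$V(\pi)\ge k^{-\ell-o(1)}V(\pi'). \tag{20}$$

Use a stage of duration $T$ in which only the balancer is active. Give the rigid blocks $\mathcal S$ and $\mathcal R$ signs with correlation $1/(1+2\beta)$, and give the waste an independent sign. Put $b=1/2+\beta$ and
$$X(t)=\big(W_{\mathcal S}(t)-bt,\;W_{\mathcal R}(t)-t/2\big),$$
omitting the second coordinate if $\mathcal R$ is absent. The two masses are $M_{\mathcal S}(0)e^{\beta t+X_1(t)}$ and $M_{\mathcal R}(0)e^{X_2(t)}$. Require, for each $i$, that
$$\max_{t\le T}X_i(t)<\ln5,\qquad|X_i(T)-\ln f_i|<0.01. \tag{21}$$

After tilting the measure by $\exp(bW_{\mathcal S}(T)-b^2T/2)$, the process $X$ is a driftless Brownian motion with fixed nondegenerate covariance. Under that measure, (21) has probability $e^{-o(T)}$, uniformly in the $f_i$. To see this, fix a large $r$. In unit time, $X$ can move close to the point whose coordinates are all $-2r$, while respecting the barrier. It then stays within distance $r$ of that point until time $T-1$ with probability at least $c_re^{-cT/r^2}$. In the last unit of time it can move to the target. The first and last moves have probabilities bounded below in terms of $r$, and $r$ is arbitrary.

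Since $X_1(T)$ is bounded on (21), the original probability of (21) is $e^{-b^2T/2-o(T)}$. The limiting waste mass is an independent nonnegative martingale that tends to zero. By Doob's inequality, with probability at least $1/2$ it stays below $0.2$ and ends below $0.0005$.

On these events, the total rigid mass stays below $0.15+0.15+0.2=1/2$. Their joint probability exceeds $1/n$, because $T\le\tau L$. Lemma 5 now gives (20), since $e^{(\lambda-b^2/2)T}=k^{-\ell}$.

*3) Splitting:* Take a standard state without a seed whose reserve has $2km$ rows, where $m\ge n^\epsilon$. We can reach a ready state in which $\mathcal A'$ and $\mathcal R'$ have $m$ rows each, with
$$V(\pi)\ge k^{1-\ell-o(1)}V(\pi'). \tag{22}$$

Divide the reserve by rows into $k$ equal rigid blocks. Give these blocks and the waste independent signs, and use duration $T$. By the lifting calculation, a specified block stays below $0.15$ and ends within a factor $e^{0.01}$ of $0.04$ with probability at least $e^{-b^2T/2-o(T)}$.

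Let $Y$ be the total limiting final mass of the other $k-1$ blocks. For $2\beta<\zeta<1$,
$$EY^\zeta\le k^{1-\zeta}e^{-\zeta(1-\zeta)T/2}=e^{-(1-\zeta)(\zeta/2-\beta)T}\to0.$$
Together with Doob's inequality, this shows that the combined mass of these blocks and the waste stays below $0.2$ and ends below $0.0005$ with probability at least $1/2$. This event is independent of the specified block.

The $k$ events obtained from the $k$ choices of block are disjoint. Applying Lemma 5 to their union gives (22). Halve the surviving block by rows to form $\mathcal A'$ and $\mathcal R'$, and add the other blocks to the waste.

*4) Seeding:* Take a state without a seed that satisfies the bounds obtained at the end of a handover, and let $\mu=o(1)$ be positive. On any array of unused coordinates we can create a seed whose mass is within $3\%$ of $\mu$. The result is a standard state with
$$V(\pi)+\mu\ge cV(\pi'). \tag{23}$$

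Let $v\ge0$ be supported on that array, with $v^p$ regular and $\|v\|^p=\mu$. Run a stage of duration one in which the reserve and the waste form one rigid block. At the same time, start from $z=0$ and update $z$ as in Lemma 3, using an independent sign. Then $z=Zv$, and $Z$ converges to the solution of
$$dZ=-\tfrac12\lambda Z\,dt+p^{-1}dW'.$$
With probability at least $c$, the rigid mass stays within $1\%$ of its initial value, $|Z|$ stays below $2$, and $1<Z(1)<1.01^{1/p}$.

Repeat the proof of Lemma 5, stopping also when $|Z|$ reaches $2$. The term $\|v\|^p$ in Lemma 3 adds at most $e^\lambda\mu$. We obtain an outcome $(\tilde\pi,z)$ with $V(\pi)+\mu\ge cV(\tilde\pi,z)$. Put
$$\pi'=\frac{\tilde\pi+z^p}{1+\|z\|^p}.$$
Homogeneity of $\Psi$ gives $V(\tilde\pi,z)\ge V(\pi')$, which proves (23).

### C. Proof of Theorem 6

In both cases we start from a state consisting of a regular balancer of mass $0.98$ and a regular reserve of mass $0.02$, each with $m_0$ rows.

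*The case $p<p_*$:* Here $\lambda>1/8$, so by (17) we can choose $\beta$ with $\ell<0$. Take $\epsilon=1/10$ and $m_0=\lceil\sqrt n\rceil$. The initial state uses $2m_0J\le n$ coordinates.

Given a standard state whose reserve has $m$ rows, let $\mathcal S$ consist of $\lfloor m/k\rfloor$ of these rows, and let $\mathcal R$ consist of the others. Lift with target mass $0.02$ for both arrays, and hand over with $\mathcal A'=\mathcal S$ and $\mathcal R'=\mathcal R$. By (19) and (20), this divides $V$ by at least $ck^{-\ell-o(1)}\ge e$.

We can repeat this $k$ times. Indeed, the reserve keeps at least $m_0(1-1/k)^k\ge m_0/4$ rows, so every new balancer has at least $n^\epsilon$ rows. Hence $\delta\le pe^{-k}$. Since $k\ge n^{\beta\tau}/2$, the claim follows.

*The case $p\ge p_*$:* By (17),
$$\alpha:=\inf_{0<\beta<1/2}\ell=\tfrac12+\sqrt{\tfrac14-2\lambda}<1,\qquad\frac{1-\alpha}\alpha=\kappa(p).$$
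Fix $\beta$ with $\ell<1$. Define the integers
$$j_2=\Big\lfloor\frac{1-4\epsilon}{\beta\tau}\Big\rfloor,\qquad j_1=\Big\lfloor\frac{j_2(1-\ell)-1}{\ell}\Big\rfloor.$$
They do not depend on $n$, and they are positive for small $\epsilon$. Let $m_0$ be a power of two in $[n^{2\epsilon},2n^{2\epsilon})$, and let $\mu=0.02k^{-j_1}$. A *cycle* has four steps.

1. Create a seed with $2(2k)^{j_2}m_0$ rows and mass within $3\%$ of $\mu$.
2. For $i=1,\dots,j_1-1$, lift with target mass $\mu k^i$ for the seed and $0.04$ for the reserve. Then halve the reserve into $\mathcal A'$ and $\mathcal R'$, and hand over.
3. Add the reserve to the waste, and lift the seed with target mass $0.04$. Halve it into $\mathcal A'$ and $\mathcal R'$, and hand over.
4. Split and hand over, $j_2$ times.

In step 2, the factors $f_1,f_2$ correct the earlier errors, so the seed's mass remains within $3\%$ of its target. The reserve keeps at least $2^{-j_1}m_0\ge n^\epsilon$ rows. Thus the hypotheses of each operation hold. The cycle ends with a handover, with no seed and a reserve of $m_0$ rows, so it can be repeated.

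Since $j_2(1-\ell)-j_1\ell\ge1$, multiplying (19), (20), (22), and (23) shows that a cycle from $\pi$ to $\pi'$ satisfies
$$V(\pi)+\mu\ge k^{j_2(1-\ell)-j_1\ell-o(1)}V(\pi')\ge\sqrt k\,V(\pi').$$
Perform $2j_1$ cycles, placing each seed on fresh coordinates. This uses $O(k^{j_2}m_0J)=O(n^{1-\epsilon})$ coordinates in total. We obtain
$$\delta\le pk^{-j_1}+\mu\le c\,n^{-j_1\beta\tau}.$$
As $\epsilon\to0$, the exponent $j_1\beta\tau$ tends to $(1-\ell)/\ell$. Choosing $\beta$ so that $\ell$ approaches $\alpha$ completes the proof. ∎

Theorems 2, 4, and 6 prove (5) and (6).

## VII. Discussion and Conclusion

For $p>2$, the constant $p-1$ of [1] is not optimal in any finite dimension, although it is the best constant independent of the dimension. Replacing $|z|^p$ by a suitable profile attains the optimal constant to first order, uniformly in $p$. For fixed $p\ge4+2\sqrt2$, it also attains the optimal exponent of the saving.

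The factor $1-n^{-2/p}$ is familiar in mirror descent as the range of $\|u\|_q^2$ over the probability simplex. That observation requires knowing the signs and the $1$-norm of the target. Theorem 3 obtains the same factor without this knowledge, and Theorem 5 shows that it is optimal.

We have not determined $C(p,n)$ exactly for finite $n$, and we have not optimized the constants or the rates of convergence in the proofs. Two specific questions remain: whether the factor $n^{o(1)}$ in (5) can be removed, and where the saving lies between the two bounds in (6).

## Appendix: Proof of Theorem 4

Let $N=\|\theta\|$, $\pi_i=|\theta_i|^p/N^p$, and $\chi(x)=\sqrt{x^2+\rho^2}$, where $0<\rho<1$. Define
$$H=2^{-n}\sum_{\sigma\in\{-1,1\}^n}\chi(\sigma\cdot\pi),\qquad\Phi=N^2(1-\varepsilon H).$$
Then $\Phi$ is homogeneous of degree two, $C^2$ away from the origin, and at least $(1-2\varepsilon)N^2$. Below, $c_1,c_2,\dots$ are positive constants depending only on $p$.

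By homogeneity and continuity, it suffices to bound the second derivative in a direction $h$ when $\|\theta\|=\|h\|=1$ and $\theta$ has no zero coordinate. Primes on $N^2$, $\pi$, $H$, and $\Phi$ denote derivatives in this direction. With $g$ as in (9), we have $E_\pi|g|^p=1$ and $\frac12(N^2)''=p-1-\Delta$, where
$$\Delta=(p-1)(1-E_\pi g^2)+(p-2)(E_\pi g)^2.$$
Both terms of $\Delta$ are nonnegative.

We have $\pi'=p\,\pi(g-E_\pi g)$, and the $1$-norms of $\pi'$ and $\pi''$ are bounded in terms of $p$. Since $|\chi'|\le1$ and $\chi''\ge0$, every sign vector $\sigma$ satisfies
$$(N^2H)''\ge-c_1+2^{-n}\chi''(\sigma\cdot\pi)(\sigma\cdot\pi')^2. \tag{24}$$

Suppose first that $\Delta\le\rho^2$. For $x\ge0$,
$$x^p-1-\tfrac p2(x^2-1)\ge c_2(x-1)^2,$$
because the ratio of the left side to $(x-1)^2$ is positive, tends to $p(p-2)/2$ at $x=1$, and tends to infinity with $x$. Averaging at $x=|g_i|$ gives $E_\pi(|g|-1)^2\le\rho^2/c_2$. Also, $|E_\pi g|\le\rho/\sqrt{p-2}$.

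Choose $\sigma$ with $\sigma_ig_i=|g_i|$. Then $|\sigma\cdot\pi|\le c_3\rho$, so $\chi''(\sigma\cdot\pi)\ge c_4/\rho$. For small $\rho$, we also have
$$\sigma\cdot\pi'=p\big(E_\pi|g|-(\sigma\cdot\pi)E_\pi g\big)\ge1.$$
Take $\rho=c_52^{-n}$ with $c_5$ small enough. Then (24) gives $(N^2H)''\ge10p$, and hence $\frac12\Phi''\le p-1-5p\varepsilon$.

If instead $\Delta>\rho^2$, then (24) gives $\frac12\Phi''\le p-1-\rho^2+c_1\varepsilon$. This equals $p-1-5p\varepsilon$ for the choice $\varepsilon=\rho^2/(c_1+5p)$.

With this $\varepsilon$, Lemma 1 yields
$$C(p,n)\le\frac{p-1-5p\varepsilon}{1-2\varepsilon}\le p-1-\varepsilon=p-1-c_p4^{-n}.\qquad∎$$
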